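\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\pp}{\mathsf{P}}
\newcommand{\ee}{\mathsf{E}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\tn}[1]{[\![#1]\!]}

\title{\textbf{A sharp limit to the joint normal approximation, in total variation, of symmetric estimators on overlapping groups of data}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dolera and Bulgarelli established the joint asymptotic normality of maximum likelihood estimators computed on a fixed number $M$ of overlapping groups, each formed by $G\ge2$ consecutive samples. This paper determines how fast $M$ may grow, for fixed $G$ and samples of common size $n$, if the approximation is to hold in total variation, locally uniformly in the parameter. In a smooth model which is not an exponential family in its mean parametrization, no estimator that is symmetric in the data of a group can go beyond $M=o(\sqrt n)$. At the critical order, an explicit lower bound on the error holds for all such estimators, without any assumption on their moments or expansions. In curved exponential families satisfying a bounded density condition, maximum likelihood attains the range $M=o(\sqrt n)$. For a suitably parametrized scalar parameter it also attains the exact bound, which is then a function of Efron's curvature.
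\end{abstract}

\section{Introduction and main results}

The normal approximation to the law of the maximum likelihood estimator (MLE) is the usual starting point of the large-sample theory of likelihood tests. Dolera and Bulgarelli \cite{DB} extended this theory to a scheme in which the same data enter several statistics. Samples $B_1,\dots,B_P$ of independent and identically distributed (i.i.d.) observations are recorded in consecutive time intervals, and the $i$-th \emph{group} pools $B_i,\dots,B_{i+G-1}$, for $i=1,\dots,M:=P-G+1$. Suppose that each sample has size $n$, so that each group has size $N:=Gn$, and let $\hat\theta^{[i]}$ be the MLE from the $i$-th group. Theorem 1 of \cite{DB} then gives the limiting law
\begin{equation}\label{eq:DB}
\big(\sqrt N(\hat\theta^{[i]}-\theta)\big)_{i\le M}\Longrightarrow \NN\big(0,\Sigma\otimes I(\theta)^{-1}\big),\qquad
\Sigma=(\rho_{ij}),\quad \rho_{ij}=\Big(1-\frac{|i-j|}{G}\Big)_+,
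\end{equation}
where $I$ is the Fisher information. Theorem 2 of \cite{DB} gives the corresponding multivariate chi-square limit for the likelihood ratios. The later paper \cite{DFBA} recasts both results in terms of the L\'evy--Prokhorov distance.

In both works $M$ is fixed. In the motivating application to $\gamma$-ray astronomy, however, an interval lasts one hour, $G=24$, and the record covers several years \cite{DFBA}. This paper asks how large $M$ can be if (\ref{eq:DB}) is to give the right probability to \emph{every} event, and whether a better estimator would allow a larger $M$.

The obstruction comes from the overlap. For $G=2$, the limiting vector has coordinates $(z_i+z_{i+1})/\sqrt2$, so that its alternating sums telescope. The same cancellation occurs for an estimator only to the extent that it is a sum of contributions from the single samples. It will be shown that a symmetric efficient estimator must contain a definite amount of interaction between samples, and that about $\sqrt n$ groups suffice to reveal it.

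Several lines of earlier work are related. Gaussian approximations in growing dimension are available for rectangles and for scan statistics built from moving sums \cite{CCK,Wu}, but these concern restricted classes of events. The Gaussian experiment appearing below is, for $G=2$, that of a moving average with a nearly unit root; see \cite{DD} and formula (3.24) of \cite{DS}. The constant $\sigma^2$ below is the one met in the theory of second-order efficiency \cite{Rao,Efron}. In that theory the competitors of the MLE are smooth functions of a sufficient statistic, or possess Edgeworth expansions \cite{GSW}, or are compared through an expansion of the risk \cite{Levit}. None of these tools applies to an arbitrary estimator of which only a total variation distance is known, and the main task here is to do without them.

The setting is as follows. The integer $G\ge2$ is fixed, $\Theta$ is a connected open subset of $\R^d$, and $f_\theta=f(\cdot\,|\,\theta)$ are probability densities with respect to a $\sigma$-finite measure $\nu$ on $\mathbb X$, subject to these conditions.
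\begin{enumerate}
\item[i)] \emph{For every $x$, the map $\theta\mapsto f_\theta(x)$ is positive and of class $C^2$.}
\item[ii)] \emph{For every compact $\Theta'\subset\Theta$,}
$\displaystyle\int\sup_{\theta\in\Theta'}\big[(1+|\nabla\log f_\theta|^4+|\nabla^2\log f_\theta|^4)f_\theta\big]\ud\nu<\infty$.
\item[iii)] \emph{The matrix $I(\theta)$ is positive definite for every $\theta$.}
\end{enumerate}
Take the first coordinate $\theta_1$ as the parameter of interest, and write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(f_\theta)$ or $L^2(f_\theta\otimes f_\theta)$. With $I^{-1}=(I^{kl})$, put
\[
\ell_k:=\partial_k\log f_\theta,\quad \psi^k:=\sum_l I^{kl}\ell_l,\quad \psi:=\psi^1,\quad v:=I^{11},\quad
\chi_k:=\partial_k\psi+1_{\{k=1\}},\quad \Gamma_{kl}:=\int\psi\,\partial_k\partial_lf_\theta\ud\nu .
\]
Differentiation of $\ee_\theta\psi=0$ and of $\langle\psi,\ell_l\rangle=1_{\{l=1\}}$ shows that $\chi_k$ is centered and that $\langle\chi_k,\ell_l\rangle=-\Gamma_{kl}$. Hence the symmetric kernel
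\[
\kappa:=\sum_k(\chi_k\otimes\psi^k+\psi^k\otimes\chi_k)+\sum_{k,l}\Gamma_{kl}\,\psi^k\otimes\psi^l
\]
satisfies
\begin{equation}\label{eq:kappa}
\langle\kappa,u\otimes\ell_k\rangle=\langle\chi_k,u\rangle\qquad(u\in L^2(f_\theta)).
\end{equation}
Define
\[
\sigma^2(\theta):=\frac{\|\kappa\|^2}{2v},\qquad b(\theta):=v^{-3/2}\langle\kappa,\psi\otimes\psi\rangle .
\]
When $d=1$, one has $b=-\Gamma_{11}\sqrt v$ and $\sigma^2=\gamma^2+b^2/2$. Here $\gamma$ is Efron's statistical curvature \cite{Efron}, that is, the norm of the part of $I^{-1}\partial^2\log f_\theta$ orthogonal to $1$ and $\ell_1$. The curvature does not depend on the parametrization, while $b$ vanishes identically in the parameter $\phi$ given by $\phi''/\phi'=\Gamma_{11}$.

An estimator of $\theta_1$ is any measurable function $T_N:\mathbb X^N\to\R$. It is \emph{symmetric} if, like the MLE, it does not depend on the order of the pooled observations. Set
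\[
Y_i:=\sqrt{N/v}\,\big(T_N(B_i,\dots,B_{i+G-1})-\theta_1\big),\qquad
\Delta_n(\theta):=\tv\big(\mathrm{Law}_\theta(Y_1,\dots,Y_M),\,\NN(0,\Sigma)\big),
\]
where $\tv$ is the supremum over events of the difference of probabilities. For an estimator of the whole vector $\theta$, let $\overline\Delta_n(\theta)$ be the analogous distance from the limit in (\ref{eq:DB}). It dominates the distance $\Delta_n$ of each coordinate. Finally, for $a\ge0$, put
\[
\DD_G(a):=\tv\Big(\bigotimes_{j\ge1}\NN(0,\Id_{G-1}),\ \bigotimes_{j\ge1}\NN\Big(0,\Big(1+\frac{a^2}{\pi^2j^2}\Big)\Id_{G-1}\Big)\Big).
\]
By Kakutani's theorem, $0<\DD_G(a)<1$ for $a>0$. The first factor alone shows that $\DD_G(a)\to1=:\DD_G(\infty)$ as $a\to\infty$. The main result is the following

\begin{thm}\label{thm:lower}
Assume \emph{i)--iii)}, and let $M/(G\sqrt N)\to c\in(0,\infty]$ as $n\to\infty$. Let $\sigma(\theta^*)>0$ and let $\UU$ be any neighborhood of $\theta^*$. Then every sequence of symmetric estimators satisfies
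\[
\liminf_{n\to\infty}\ \sup_{\theta\in\UU}\Delta_n(\theta)\ \ge\ \DD_G\big(2c\,\sigma(\theta^*)\big).
\]
\end{thm}

Bias corrections, Bayes estimators and one-step estimators are all covered, as long as they are symmetric. Sharpness is established for curved exponential families, under the next condition, which implies i)--iii).
\begin{enumerate}
\item[iv)] \emph{One has $f_\theta(x)\propto\exp\{\eta(\theta)\cdot t(x)\}$, where $t$ takes values in $\R^{d'}$ and $\eta$ is a $C^\infty$ embedding of $\Theta$ in the interior of the natural parameter space. For some $n_0$, the sum of $n_0$ independent copies of $t(X)$ has a Lebesgue density which is bounded, locally uniformly in the natural parameter.}
\end{enumerate}
The MLE is then regarded as a measurable function of the sample mean of $t$, defined arbitrarily where the likelihood has no unique maximizer.

\begin{thm}\label{thm:upper}
Assume \emph{iv)}, and let $\Theta'\subset\Theta$ be compact. There is a constant $C$, independent of $n$ and $M$, for which the following statements hold.
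\begin{enumerate}
\item[(a)] The MLE satisfies $\sup_{\Theta'}\overline\Delta_n\le CM/\sqrt n$.
\item[(b)] If $b(\theta^*)=0$, $\theta^{(n)}\to\theta^*$ and $M/(G\sqrt N)\to c<\infty$, then the MLE of $\theta_1$ satisfies
\[
\Delta_n(\theta^{(n)})\to\DD_G\big(2c\,\sigma(\theta^*)\big).
\]
\item[(c)] The average of the $G$ MLEs computed separately on the samples of a group satisfies $\sup_{\Theta'}\overline\Delta_n\le C\sqrt{M/n}$.
\end{enumerate}
\end{thm}

Thus, for $c<\infty$ and a one-parameter model satisfying iv), parametrized so that $b\equiv0$,
\[
\lim_{\varepsilon\downarrow0}\ \liminf_{n\to\infty}\ \inf_{T_N\ \mathrm{symmetric}}\ \sup_{|\theta-\theta^*|<\varepsilon}\Delta_n(\theta)=\DD_G\big(2c\,\gamma(\theta^*)\big),
\]
and the MLE attains this value. For instance, for the angle of a bivariate normal mean lying on a circle of radius $\varrho$, with identity covariance, the value is $\DD_G(2c/\varrho)$. Curvature, which affects a single estimator only at second order, here decides a nonvanishing error.

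Neither restriction in Theorem \ref{thm:lower} can be removed. Part (c) shows that symmetry is needed, and its proof shows that the MLE itself tolerates $o(n)$ \emph{disjoint} groups. The supremum over $\UU$ is needed because, by (\ref{eq:replace}) below, the statistic $\theta_1^*+N^{-1}\sum_j\psi_{\theta^*}(X_j)$ has $\Delta_n(\theta^*)\le C\sqrt{M/n}$ under iv). The first of the next two corollaries settles the range of validity of (\ref{eq:DB}), and the second concerns likelihood ratios.

\begin{cor}\label{cor:exp}
Assume \emph{i)--iii)}, and suppose that the model is not a $d$-parameter exponential family with mean parameter $\theta$. If some symmetric estimators satisfy $\overline\Delta_n\to0$ uniformly on compact sets, then $M=o(\sqrt n)$. If \emph{iv)} also holds, the MLE has this property if and only if $M=o(\sqrt n)$.
\end{cor}

\begin{cor}\label{cor:root}
Assume \emph{iv)} with $d=1$, and let $\lambda_i$ be the likelihood ratio of the $i$-th group for a true simple hypothesis $\theta$. Suppose that $\gamma(\theta)\ne0$ or $\ee_\theta\ell_1^3\neq0$. Then the total variation distance between the law of $\big(\mathrm{sign}(\hat\theta^{[i]}-\theta)\sqrt{-2\log\lambda_i}\big)_{i\le M}$ and $\NN(0,\Sigma)$ tends to zero if and only if $M=o(\sqrt n)$.
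\end{cor}

Discarding the signs can reduce the distance, and no lower bound is claimed for the unsigned ratios.

\section{Proofs}

Three lemmas precede the proofs of the theorems. Deleting groups cannot increase a total variation distance, so it suffices to treat $M=G(L-1)+1$ with $L$ an integer. Then $P=GL$, and the condition on $M$ reads $L/\sqrt N\to c$.

Define $A:\R^P\to\R^M$ by $(Az)_i:=G^{-1/2}\sum_{p=i}^{i+G-1}z_p$, so that $\Sigma=AA^{\mathsf T}$, and write $|y|_\Sigma^2:=y^{\mathsf T}\Sigma^{-1}y$. Fix an orthonormal basis $w^1,\dots,w^{G-1}$ of $\{w\in\R^G:\sum_sw_s=0\}$. For $1\le j<L$ and $1\le k<G$, define $\alpha^{jk}\in\R^M$ and $\varphi^{jk}\in\R^P$ by
\begin{align*}
\Lambda_{jk}(y)=\alpha^{jk}\cdot y&:=\frac{\sqrt{2G/L}}{2\sin(\pi j/2L)}\sum_{l=1}^{L-1}\sin\frac{\pi jl}{L}\sum_{s=1}^Gw^k_s\,\big(y_{G(l-1)+s}-y_{G(l-1)+s+1}\big),\\
\varphi^{jk}_{Gl+s}&:=\sqrt{2/L}\,\cos\frac{\pi j(l+\frac12)}{L}\;w_s^k\qquad(0\le l<L,\ 1\le s\le G).
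\end{align*}

\begin{lem}\label{lem:white}
\emph{(a)} One has $A^{\mathsf T}\alpha^{jk}=\varphi^{jk}$. Under $\NN(0,\Sigma)$, the $M$ variables $y_{Gl+1}$ and $\Lambda_{jk}(y)$ are independent and standard normal, and
$|y|^2_\Sigma=\sum_{l}y_{Gl+1}^2+\sum_{j,k}\Lambda_{jk}(y)^2$.

\emph{(b)} Each $\Lambda_{jk}$ annihilates constant vectors. With $C$ depending only on $G$,
\[
\max_i|\alpha_i^{jk}|\le C\sqrt L/j,\qquad \max_p|\varphi^{jk}_p|\le C/\sqrt L,\qquad |A\varphi^{jk}|\le Cj/L,\qquad |y|_\Sigma\le CL|y| .
\]

\emph{(c)} For fixed indices, as $L\to\infty$,
$L^{-2}\sum_{i,i'}\alpha_i^{jk}\alpha_{i'}^{j'k'}\rho_{ii'}^2\to 4(\pi j)^{-2}\,1_{\{j=j',\,k=k'\}}$.
\end{lem}

\begin{proof}
Since $(Az)_i-(Az)_{i+1}=G^{-1/2}(z_i-z_{i+G})$, summation by parts in $l$ gives $\Lambda_{jk}(Az)=\varphi^{jk}\cdot z$. The $\varphi^{jk}$ and the rows $1,G+1,\dots,M$ of $A$ are $M$ orthonormal vectors, and (a) follows.

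The first two bounds in (b) are read off the definitions. Any $G$ consecutive indices contain each residue $s$ once, and $\sum_sw_s^k=0$, so the entries of $A\varphi^{jk}$ are $O(jL^{-3/2})$. The last bound follows from (a) and $|\alpha^{jk}|\le CL/j$.

For (c), let $y$ be a stationary sequence with covariances $\rho_{ii'}^2$. The autocovariance of $y_i-y_{i+1}$ equals $4/G-2/G^2$ at lag $0$, $-2/G^2$ at lags $0<|h|<G$, and $-1/G^2$ at lags $\pm G$. It vanishes elsewhere. Its sum over the lags congruent to $h$ modulo $G$ is therefore $(4/G)1_{\{h\equiv0\}}-4/G^2$. Consequently, the sums over $s$ in the definition of $\Lambda_{jk}$ form a stationary sequence in $l$, with finite correlation range and long-run covariance $(4/G)1_{\{k=k'\}}$. The claim follows from $\sum_l\sin(\pi jl/L)\sin(\pi j'l/L)=(L/2)1_{\{j=j'\}}$.
\end{proof}

For fixed $J$, write $\Lambda^J:=(\Lambda_{jk})_{j\le J,\,k<G}$, and let $\Omega_a$ be the diagonal matrix with entries $1+a^2/(\pi j)^2$, indexed in the same way. As $J\to\infty$, the distance $\DD_G^J(a):=\tv(\NN(0,\Id),\NN(0,\Omega_a))$ increases to $\DD_G(a)$.

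The second lemma extracts a Gaussian factor from a sum which may also contain rare large terms. Its proof follows the method of Tikhomirov \cite{Tik}.

\begin{lem}\label{lem:factor}
For each $n$, let $(U_i,V_i,W_i)$ be finitely many random triples, such that sets of triples whose indices are more than $G$ apart are independent. Denote the sums by $U,V,W$. Suppose that
\[
\ee U_i=0,\quad\sum_i\ee|U_i|^3\to0,\quad\sum_i\big(\ee|V_i|^3+\pp(W_i\ne0)\big)=O(1),\quad \ee U^2\to\varsigma^2,\quad \ee UV\to0 .
\]
Then $\ee e^{\ii(U+V+W)}-e^{-\varsigma^2/2}\,\ee e^{\ii(V+W)}\to0$.
\end{lem}

\begin{proof}
For $t\in[0,1]$, let $X:=\sum_i(tU_i+V_i+W_i)$ and $\phi(t):=\ee e^{\ii X}$. Let $X_j'$ and $X_j''$ be the same sum restricted to $|i-j|>G$ and to $|i-j|>2G$, respectively. Put
\[
R_j:=\sum_{|i-j|\le G}(tU_i+V_i),\qquad D_j:=\sum_{|i-j|\le2G}\big(|U_i|+|V_i|+1_{\{W_i\ne0\}}\big).
\]
Then $|e^{\ii X}-e^{\ii X_j'}(1+\ii R_j)|\le3D_j^2$, and both $e^{\ii X}$ and $e^{\ii X_j'}$ are within $2D_j$ of $e^{\ii X_j''}$. Moreover, $X'_j$ is independent of $U_j$, and $X_j''$ is independent of $U_jR_j$. Hence
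\[
\phi'(t)=\ii\sum_j\ee U_je^{\ii X}=-(t\,\ee U^2+\ee UV)\,\phi(t)+O\Big(\sum_j\|U_j\|_3\|D_j\|_3^2\Big).
\]
By H\"older's inequality, the error tends to zero uniformly in $t$. It remains to integrate the derivative of $e^{\varsigma^2t^2/2}\phi(t)$ over $[0,1]$.
\end{proof}

The third lemma is a familiar entropy computation for Gaussian measures; compare \cite{Tal}.

\begin{lem}\label{lem:kl}
Let $\xi$ be a centered Gaussian vector with any invertible covariance matrix $\Sigma$, and let $e$ be a bounded $C^1$ map with $\|\nabla e\|_{\mathrm{op}}\le1/2$. The relative entropy of the law of $\xi+e(\xi)$ with respect to that of $\xi$ is at most
$\frac12\ee|e(\xi)|_\Sigma^2+\ee\|\nabla e(\xi)\|_{\mathrm{HS}}^2$. Both matrix norms refer to the Euclidean structure.
\end{lem}

\begin{proof}
The map $y\mapsto y+e(y)$ is a diffeomorphism, so the relative entropy equals
$\ee[\xi^{\mathsf T}\Sigma^{-1}e+\frac12|e|^2_\Sigma-\log\det(\Id+\nabla e)]$. Integration by parts replaces the first term by $\operatorname{tr}\nabla e$. The logarithmic series gives $|\operatorname{tr}\nabla e-\log\det(\Id+\nabla e)|\le\|\nabla e\|^2_{\mathrm{HS}}$.
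\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

By monotonicity in $M$ and $\UU$, assume that $c<\infty$ and that $\UU$ is compact. Pass to a subsequence realizing the lower limit. If this limit is $1$, there is nothing to prove. Suppose therefore that, for some $\varepsilon_0>0$ and all $n$ in the subsequence,
\begin{equation}\label{eq:gap}
\sup_{\theta\in\UU}\Delta_n(\theta)\le1-2\varepsilon_0 .
\end{equation}
From now on $n$ is large, and constants do not depend on $n$ or on $\theta\in\UU$. Put $K:=\sqrt L$, which is of order $n^{1/4}$, and
\[
\tn X:=\big(\ee_\theta\min(X^2,L)\big)^{1/2},\qquad \bar X:=X1_{\{|X|\le K\}} .
\]
The functional $\tn{\cdot}$ is subadditive, and $\tn{\lambda X}\le\max(1,|\lambda|)\tn X$. It will also be used that a sum $X$ of independent $[0,1]$-valued variables satisfies, by Chebyshev's inequality,
\begin{equation}\label{eq:cheb}
\pp(X\le\ee X/2)\le4/\ee X .
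\end{equation}

\medskip\noindent\emph{Step 1: the estimator is efficient.}
The $L$ variables $Y_{Gl+1}$ are i.i.d. Applying (\ref{eq:gap}) to their empirical frequencies shows that
\begin{equation}\label{eq:marg}
Y_1\Longrightarrow\NN(0,1)\quad\text{along every sequence of parameters in }\UU .
\end{equation}
Again by (\ref{eq:gap}), the event $\{\sum_lY^2_{Gl+1}\le2L\}$ has probability at least $\varepsilon_0$. Then (\ref{eq:cheb}), applied to $\sum_l\min(Y_{Gl+1}^2/L,1)$, gives $\tn{Y_1}\le C$.

Under i)--iii) the model is differentiable in quadratic mean. In such a model, a regular estimator with the efficient normal limit is asymptotically linear in the efficient influence function \cite[Lemmas 7.6 and 8.14]{vdV}. By (\ref{eq:marg}), at every interior point $\theta$ of $\UU$, the statistic $F:=NT_N$ thus satisfies
\begin{equation}\label{eq:lin}
F=N\theta_1+\sum_{j=1}^N\psi_\theta(X_j)+o_{\pp_\theta}(\sqrt n).
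\end{equation}
(To apply the cited result, use the linear statistic itself at the sample sizes outside the subsequence.)

\medskip\noindent\emph{Step 2: the estimator is nearly additive.}
The aim is to find, for each $\theta\in\UU$, a measurable function $g$ such that
\begin{equation}\label{eq:add}
F(B_1,\dots,B_G)=\sum_{p=1}^Gg(B_p)+r(B_1,\dots,B_G),\qquad\tn r\le C .
\end{equation}
As in direct sum testing \cite{DG}, this is deduced from a bound on four-point differences. Regard $Y_1$ as a function of its first and last samples, take independent copies $B_1',B_G'$, and put
\[
D:=Y_1(B_1,B_G)-Y_1(B_1',B_G)-Y_1(B_1,B_G')+Y_1(B_1',B_G').
\]
Let $D_i$ be the analogous variable for the $i$-th group.

Choose $s\in\{2,\dots,G\}$ with $w^1_s\ne w^1_{s-1}$. Let $\mathcal I$ be the set of indices $G(l-1)+s$ with $l$ even and $L/4\le l\le3L/4$. Then $|\mathcal I|\ge L/C$, and $|\alpha_i^{11}|\ge\sqrt L/C$ for $i\in\mathcal I$. Let $\mathcal F$ be generated by all samples other than $B_i$ and $B_{i+G-1}$, $i\in\mathcal I$. No group meets two of these pairs. Given $\mathcal F$, the variable $\Lambda_{11}(Y)$ is therefore a constant plus a sum of independent terms $S_i(B_i,B_{i+G-1})$.

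Only the $i$-th group contains both members of the $i$-th pair, so the four-point difference of $S_i$ is $\alpha_i^{11}D_i$. If $S_i'$ is a conditionally independent copy of $S_i$, the triangle inequality gives
\[
p_i:=\ee\big[\min((\alpha_i^{11}D_i)^2,1)\,\big|\,\mathcal F\big]\le16\,\ee\big[\min((S_i-S_i')^2,1)\,\big|\,\mathcal F\big].
\]
Esseen's inequality \cite{Ess} states that independent variables $S_i$ satisfy
\[
\sup_x\pp\Big(\Big|\sum_iS_i-x\Big|\le\lambda\Big)\le C_\lambda\Big(\sum_i\ee\min((S_i-S_i')^2,1)\Big)^{-1/2}.
\]
By (\ref{eq:gap}) and Lemma \ref{lem:white}(a), $\pp(|\Lambda_{11}(Y)|\le\lambda)\ge\varepsilon_0$ for a fixed $\lambda$. The $p_i$ are independent, since each depends only on the inner samples of its own group. With $m:=\sum_i\ee p_i$, Esseen's inequality and (\ref{eq:cheb}) yield $\varepsilon_0\le4/m+C/\sqrt m$. Thus $m\le C$, that is, $L\,\ee\min(LD^2,1)\le C$. Since $L\asymp\sqrt N$, this means that $\tn{\sqrt{Nv}\,D}\le C$.

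Now let $B'$ be an independent copy of $B=(B_1,\dots,B_G)$, and let $B'[p]$ be $B'$ with its $p$-th sample replaced by $B_p$. Changing one sample at a time expresses
\[
F(B)-F(B')-\sum_p\big(F(B'[p])-F(B')\big)
\]
as a sum of $\binom G2$ four-point differences, each distributed as $\sqrt{Nv}\,D$. Fix a favorable value of $B'$ by Fubini's theorem, and average over the permutations of $B_1,\dots,B_G$. This proves (\ref{eq:add}), with $r$ invariant under permutations of the samples. For a fixed function $r$, the quantity $\tn r$ is continuous in $\theta$. By compactness, $g$ and $r$ may therefore be chosen, for each $n$, independent of $\theta$ on each cell of a finite Borel partition of $\UU$.

\medskip\noindent\emph{Step 3: an identity of Cram\'er--Rao type for the remainder.}
For a kernel $\kappa'$ which is centered in each variable, put
\[
h_{\kappa'}(B,B'):=\frac1n\sum_{x\in B}\sum_{y\in B'}\kappa'(x,y),\qquad\text{so that}\quad \ee_\theta h_{\kappa'}(B_1,B_2)^2=\|\kappa'\|^2 .
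\]
Let $q_0,q_1$ be probability densities with $q_i\le Cf_\theta$ for all $\theta\in\UU$, and put $u_\theta:=(q_1-q_0)/f_\theta$. Let $S$ be a closed segment in the interior of $\UU$, parallel to the $k$-th axis. The claim is that
\begin{equation}\label{eq:CR}
G\int_S\ee_\theta\big[\bar r\;h_{u_\theta\otimes\ell_k}(B_1,B_2)\big]\ud\theta_k\longrightarrow\int_S\langle\chi_k,u_\theta\rangle\ud\theta_k .
\end{equation}
The right-hand side is the increment $[\mu]_S$ along $S$ of $\mu(\theta):=\int\psi_\theta\,(q_1-q_0)\ud\nu$.

The idea is to plant about $\sqrt n$ observations whose law does not depend on $\theta$. Fix $s\in(0,1)$. Mark each position of the first sample independently with probability $s/\sqrt n$, and attach to each marked position one draw from $q_0$ and one from $q_1$. Denote the marks and the draws by $\omega$, and the number of marks by $n_\omega$. For $i=0,1$, let $B_1^i$ be obtained from $B_1$ by putting the draws from $q_i$ in the marked positions. The likelihood ratio of $B_1^i$ with respect to $B_1$ is
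\[
\mathcal L_i=\prod_{x\in B_1}\Big(1+\frac{s}{\sqrt n}\Big(\frac{q_i(x)}{f_\theta(x)}-1\Big)\Big).
\]
Expanding the product gives, with $C$ independent of $s$,
\begin{equation}\label{eq:LR}
\|\mathcal L_i\|_4\le C,\qquad\Big\|\mathcal L_1-\mathcal L_0-\frac s{\sqrt n}\sum_{x\in B_1}u_\theta(x)\Big\|_2\le Cs^2 .
\end{equation}
Put $r^i:=r(B_1^i,B_2,\dots,B_G)$ and $\delta_0:=g(B_1^1)-g(B_1^0)$. Then
\begin{equation}\label{eq:delta}
\delta:=F(B_1^1,B_2,\dots,B_G)-F(B_1^0,B_2,\dots,B_G)=\delta_0+r^1-r^0 .
\end{equation}
The statistic $\delta$, unlike its decomposition, does not depend on $\theta$. By (\ref{eq:add}), (\ref{eq:LR}) and H\"older's inequality,
\begin{equation}\label{eq:mom}
\ee_\theta\min(|r^i|,K)^{3/2}\le C .
\end{equation}
By (\ref{eq:LR}), the expansion (\ref{eq:lin}) remains valid for the modified samples. The law of large numbers then gives, at each fixed $\theta\in S$,
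\begin{equation}\label{eq:ends}
\delta/\sqrt n\longrightarrow s\,\mu(\theta)\quad\text{in probability}.
\end{equation}

\emph{(3a) Given $\omega$, the statistic $\delta$ is concentrated for all $\theta\in S$ simultaneously.}
First, every square integrable function $\Phi$ of $(B_1^i,B_2,\dots,B_G)$ satisfies
\begin{equation}\label{eq:maxcorr}
\mathsf{Var}\,\ee[\Phi\,|\,\omega]\le Cn^{-1/2}\,\mathsf{Var}\,\Phi .
\end{equation}
Indeed, let $\phi$ be a function of a single entry $\tilde X$ of $B_1^i$. Its conditional expectation equals $\ee_\theta\phi(X)$ unless that position is marked. Its variance is therefore at most $sn^{-1/2}\int(\phi-\ee_\theta\phi(X))^2q_i\ud\nu\le Cn^{-1/2}\,\mathsf{Var}\,\phi(\tilde X)$. The conditional expectation operator is a tensor product over the positions, so the bound passes to each term of the Hoeffding decomposition of $\Phi$. This is the tensorization of maximal correlation \cite{Wit}.

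Put $\lambda_n:=K^{-1/8}$. By (\ref{eq:mom}) and (\ref{eq:maxcorr}), the variable $\pp_\theta(|r^i|>\sqrt K\,|\,\omega)$ has mean at most $C\lambda_n^4$ and variance at most $Cn^{-1/2}\lambda_n^4$. It thus exceeds $\lambda_n$ with probability at most $Cn^{-1/2}\lambda_n^2$. Take a grid in $S$ of mesh $\lambda_n/\sqrt n$. Call $\omega$ \emph{good} if these conditional probabilities are at most $\lambda_n$ for $i=0,1$ and for all grid points. By a union bound, $\omega$ is good with probability at least $1-C\lambda_n$.

Given $\omega$, the statistic $\delta$ is a symmetric function of the $N-n_\omega$ unmarked observations. Write it as $\delta(x,y)$, where $x$ lists those in the first sample and $y$ the others, and let $(x',y')$ be an independent copy. By (\ref{eq:delta}), $\delta(x,y)-\delta(x,y')$ is a difference of two variables, each with the conditional law of $r^1-r^0$. The same holds for $\delta(x,y')-\delta(x',y')$: since $y'$ is at least as long as $x$, symmetry allows $x$ and $x'$ to be exchanged with a portion of $y'$ before (\ref{eq:delta}) is applied.

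For good $\omega$ and $\theta$ in the grid, it follows that $|\delta(x,y)-\delta(x',y')|>8\sqrt K$ has conditional probability at most $8\lambda_n$. Fix a favorable value of $(x',y')$, and recall that $\tv(f_\theta^{\otimes N},f_{\theta'}^{\otimes N})\le C\sqrt N|\theta-\theta'|$. For every good $\omega$ and \emph{every} $\theta\in S$, one obtains a number $m_0$ such that
\begin{equation}\label{eq:conc}
\pp_\theta\big(|\delta-m_0|>8\sqrt K\,\big|\,\omega\big)\le C\lambda_n .
\end{equation}

\emph{(3b) Differentiation of a robust center.}
Let $\tau(x):=K\tanh(x/K)$, and define $m=m(\theta,\omega)$ as the unique solution of $\ee_\theta[\tau(\delta-m)\,|\,\omega]=0$. Put $Z:=n^{-1/2}\sum_{y\in B_2}\ell_k(y)$. By ii) and the implicit function theorem, $m$ is of class $C^1$ in $\theta$. By symmetry, all unmarked observations contribute equally to its derivative, whence
\begin{equation}\label{eq:der}
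\frac{\partial_km}{\sqrt n}=\Big(G-\frac{n_\omega}n\Big)\frac{\mathcal A(\theta)}{\mathcal B(\theta)},\qquad
\mathcal A:=\ee_\theta[\tau(\delta-m)Z\,|\,\omega],\quad \mathcal B:=\ee_\theta[\tau'(\delta-m)\,|\,\omega].
\end{equation}
For fixed $\varepsilon>0$ and large $n$, (\ref{eq:conc}) shows that the function defining $m$ has opposite signs at $m_0\pm\varepsilon K$. Therefore $(\delta-m)/K\to0$ in conditional probability, uniformly over $\theta\in S$ and good $\omega$. In particular, $\sup_S|\mathcal B-1|\to0$ in probability. Since $K=o(\sqrt n)$, (\ref{eq:ends}) also gives $m/\sqrt n\to s\mu(\theta)$ in probability at the two ends of $S$.

\emph{(3c) Removal of the nonlinearity.}
Given $\omega$, the variable $\tau(\delta_0-m)$ is independent of $Z$, which is centered. Hence
\[
\mathcal A-\mathcal A^*=\ee_\theta[RZ\,|\,\omega],\qquad \mathcal A^*:=\ee_\theta[(\bar r^1-\bar r^0)Z\,|\,\omega],\quad R:=\tau(\delta-m)-\tau(\delta_0-m)-(\bar r^1-\bar r^0).
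\]
The $r^i$ are uniformly tight, and $(\delta-m)/K\to0$. By (\ref{eq:delta}) and the mean value theorem, $R\to0$ in probability, uniformly on $S$. Furthermore, $|R|\le3\sum_i\min(|r^i|,K)$, and $Z$ is bounded in $L^4$. By (\ref{eq:mom}), both $RZ$ and $\mathcal A^*$ are bounded in $L^{12/11}$, and so $\sup_S\ee|\mathcal A-\mathcal A^*|\to0$.

Integration of (\ref{eq:der}) now gives $G\int_S\mathcal A^*\ud\theta_k\to s[\mu]_S$ in probability. By uniform integrability, the expectations converge too. On the other hand, (\ref{eq:LR}) gives
\[
\ee\mathcal A^*=\ee_\theta[\bar r\,(\mathcal L_1-\mathcal L_0)Z]=s\,\ee_\theta\big[\bar r\,h_{u_\theta\otimes\ell_k}(B_1,B_2)\big]+O(s^2).
\]
Divide by $s$, and let first $n\to\infty$ and then $s\to0$. This proves (\ref{eq:CR}).

\medskip\noindent\emph{Step 4: choice of an unfavorable parameter.}
For $\theta$ near $\theta^*$, where $\|\kappa\|$ is bounded away from zero, put
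\[
\beta_n(\theta):=G\,\ee_\theta[\bar r\,h_\kappa(B_1,B_2)]\big/\|\kappa\|^2 .
\]
These numbers are bounded, by (\ref{eq:add}). At $\theta^*$, the kernel $\kappa$ has the form $\sum_k(u_k\otimes\ell_k+\ell_k\otimes u_k)$ with centered $u_k\in L^2(f_{\theta^*})$.

The sets $\{x:\sup_\UU f_{\theta^*}(x)/f_\theta(x)\le\lambda\}$ increase to $\mathbb X$ as $\lambda\to\infty$. Each $u_k$ can thus be approximated by a bounded centered function supported by one of them. Splitting such a function into positive and negative parts exhibits it as a multiple of $(q_1-q_0)/f_{\theta^*}$, with $q_0,q_1$ as in Step 3. Replace $f_{\theta^*}$ by $f_\theta$ in this ratio to obtain $u_{k,\theta}$, and put $\kappa':=\sum_k(u_{k,\theta}\otimes\ell_k+\ell_k\otimes u_{k,\theta})$. By continuity, for a given $\varepsilon>0$, one can arrange that $\|\kappa-\kappa'\|\le\varepsilon$ throughout a cube $Q$ in the interior of $\UU$, centered at $\theta^*$ and of side at most $\varepsilon$.

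Apply (\ref{eq:CR}) to the segments of $Q$ parallel to each axis. Bounded convergence, the symmetry of $r$ and (\ref{eq:kappa}) yield
\[
\int_Q\Big(G\,\ee_\theta[\bar r\,h_{\kappa'}(B_1,B_2)]-\langle\kappa,\kappa'\rangle\Big)\ud\theta\longrightarrow0 .
\]
The integrand differs from $\|\kappa\|^2(\beta_n-1)$ by at most $C\varepsilon$, with $C$ independent of $\varepsilon$. Thus $\liminf_n\sup_Q\beta_n\ge1-C\varepsilon$. A diagonal argument gives a further subsequence and points $\theta^{(n)}\to\theta^*$ such that
\[
\beta_n:=\beta_n(\theta^{(n)})\longrightarrow\beta\in[1,\infty).
\]

\medskip\noindent\emph{Step 5: extraction of a Gaussian factor.}
Work under $\theta^{(n)}$, and put $a:=2c\,\sigma(\theta^*)$. Let $r_i$ be the remainder in (\ref{eq:add}) for the $i$-th group, and let $z_p:=(nv)^{-1/2}(g(B_p)-n\theta_1^{(n)})$. Then
\[
Y_i=(Az)_i+(Nv)^{-1/2}r_i .
\]
By (\ref{eq:marg}), $(Az)_1\Rightarrow\NN(0,1)$. Taking continuous $G$-th roots of characteristic functions gives $z_1\Rightarrow\NN(0,1)$. Also $\tn{(Az)_1}\le C$, and resampling one sample gives $\tn{z_1-z_2}\le C$. Since $Gz_1=\sum_{p\le G}z_p+\sum_{p\le G}(z_1-z_p)$, it follows that $\tn{z_1}\le C$.

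Choose $k_n\to\infty$ so slowly that $k_n^3=o(K)$ and that the first two moments of $z_p1_{\{|z_p|\le k_n\}}$ tend to $0$ and $1$. Let $z_p^*$ be this truncated variable minus its mean. Then $\ee(z_p^*)^2\to1$ and $\ee z_p^*(\bar z_p-z_p^*)\to0$. Next, define
\[
H_i:=\frac1G\sum_{i\le p<p'<i+G}h_\kappa(B_p,B_{p'}),\qquad\text{so that}\quad\ee H_iH_{i'}=v\sigma^2\big(\rho_{ii'}^2-\rho_{ii'}/G\big).
\]
The $H_i$ are bounded in $L^4$, by ii), and are orthogonal to all functions of a single sample. Moreover, $\bar r_i-\beta_nH_i$ is orthogonal to every $h_\kappa(B_p,B_{p'})$ with $p\ne p'$. This follows from symmetry and the definition of $\beta_n$ when both samples belong to the $i$-th group, and from the centering of $\kappa$ otherwise.

Fix $J$ and a vector $t=(t_{jk})_{j\le J,\,k<G}$. Put $\alpha:=\sum t_{jk}\alpha^{jk}$ and $\varphi:=A^{\mathsf T}\alpha$, so that $|\varphi|=|t|$. Then $t\cdot\Lambda^J(Y)=\sum_{i\le P}(U_i+V_i+W_i)$, where
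\begin{align*}
U_i&:=\varphi_iz_i^*+(Nv)^{-1/2}\alpha_i\,\beta_nH_i,\\
V_i&:=\varphi_i(\bar z_i-z_i^*)+(Nv)^{-1/2}\alpha_i(\bar r_i-\beta_nH_i),\\
W_i&:=\varphi_i(z_i-\bar z_i)+(Nv)^{-1/2}\alpha_i(r_i-\bar r_i),
\end{align*}
and the terms containing $\alpha_i$ are absent for $i>M$. The coefficients $\varphi_i$ and $N^{-1/2}\alpha_i$ are $O(1/K)$, by Lemma \ref{lem:white}(b). The bounds on $\tn{z_1}$ and $\tn r$ give $\ee|\bar z_i|^3+\ee|\bar r_i|^3\le CK$ and $\pp(W_i\ne0)\le C/L$. Hence the first three conditions of Lemma \ref{lem:factor} hold. The orthogonality relations give
\[
\ee UV=|t|^2\Big(\ee z_1^*(\bar z_1-z_1^*)+\sqrt{G/(Nv)}\;\ee z_1^*\bar r_1\Big)\longrightarrow0 .
\]
Finally, Lemma \ref{lem:white}(c) and $\alpha^{\mathsf T}\Sigma\alpha=|t|^2$ give $\ee U^2\to t^{\mathsf T}\Omega_{\beta a}t$.

Now $V+W=t\cdot\Xi_n$ for a random vector $\Xi_n$ not depending on $t$. Let $\mathcal Z\sim\NN(0,\Omega_{\beta a})$ be independent of $\Xi_n$. By Lemma \ref{lem:factor} and Fourier inversion, every smooth compactly supported $\phi$ satisfies
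\[
\ee\phi(\Lambda^J(Y))-\ee\phi(\mathcal Z+\Xi_n)\longrightarrow0 .
\]
Let $\mathcal E$ be the centered ellipsoid on which the density of $\NN(0,\Id)$ is at least that of $\NN(0,\Omega_a)$. Anderson's inequality \cite{And} states that a translation cannot increase the centered Gaussian measure of a symmetric convex set. Since $\Omega_{\beta a}\ge\Omega_a$, taking $1_{\mathcal E}\le\phi\le1_{(1+\varepsilon)\mathcal E}$ and letting $\varepsilon\downarrow0$ gives
\[
\limsup_n\pp(\Lambda^J(Y)\in\mathcal E)\le\NN(0,\Omega_a)(\mathcal E).
\]
Under $\NN(0,\Sigma)$, the same event has probability $\NN(0,\Id)(\mathcal E)$. Therefore $\liminf_n\Delta_n(\theta^{(n)})\ge\DD_G^J(a)$, and the theorem follows on letting $J\to\infty$. \qed

\subsection{Proof of Theorem \ref{thm:upper}}

All estimates are uniform for $\theta$ in a compact set, and it may be assumed that $n$ is large and $M\le n$. The functions $\ell_k$ and $\chi_k$ are affine in $t$. Let $\tilde t$ be an invertible affine image of $t$, with zero mean and identity covariance, whose first coordinate is $\psi/\sqrt v$ and whose first $d$ coordinates span the scores.

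Under iv), the saddlepoint approximation \cite{BNC} states that the mean of $n$ copies of $t(X)$ has density
\[
(n/2\pi)^{d'/2}\,(\det V(x))^{-1/2}\,e^{-n\mathcal K(x,\theta)}\,(1+O(1/n)),
\]
uniformly for $x$ in compact subsets of the mean domain. Here $V(x)$ is the covariance matrix of $t$ under the member of the full family with mean $x$, and $\mathcal K(x,\theta)$ is the relative entropy of that member with respect to $f_\theta$. By Taylor's formula, the density of $n^{-1/2}\sum_{x\in B_p}\tilde t(x)$ at a point $z$ with $|z|\le\log n$ is the standard normal density times $1+O((1+|z|^3)/\sqrt n)$. The remaining region has probability $O(n^{-2})$ under both laws, by Chernoff's bound. The squared Hellinger distance between the two laws is thus $O(1/n)$. Since this quantity is subadditive over products,
\begin{equation}\label{eq:replace}
\tv\Big(\mathrm{Law}\Big(n^{-1/2}\sum_{x\in B_p}\tilde t(x)\Big)_{p\le P},\ \NN(0,\Id)\Big)\le C\sqrt{M/n}.
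\end{equation}

Let $\zeta$ denote $N^{-1/2}\sum\tilde t(x)$, the sum being taken over one group. The log-likelihood of the full family is strictly concave and $\eta$ is an embedding. Hence, for small $\zeta/\sqrt N$, the maximum over $\Theta$ is attained, and only near $\theta$. By the implicit function theorem, the MLE is there a smooth function of $\zeta/\sqrt N$. Writing $P_N$ for the empirical mean, expansion of the likelihood equations $P_N\psi^k_{\hat\theta}=0$ gives $\hat\theta_k-\theta_k=P_N\psi^k+O(|\zeta|^2/N)$. Since $\ee_\theta\partial_k\partial_l\psi=\Gamma_{kl}$, one further term gives
\[
\hat\theta_1-\theta_1=P_N\psi+\sum_kP_N\chi_k\,P_N\psi^k+\frac12\sum_{k,l}\Gamma_{kl}\,P_N\psi^k\,P_N\psi^l+O(|\zeta|^3N^{-3/2}).
\]
The quadratic part is $\frac12(P_N\otimes P_N)\kappa$.

Consequently, after a linear standardization, $\sqrt N(\hat\theta-\theta)$ equals $(\zeta^1,\dots,\zeta^d)+\mathbf e(\zeta)$ for $|\zeta|\le\log n$. By means of a smooth cutoff, $\mathbf e$ can be taken to vanish for $|\zeta|\ge2\log n$ and to satisfy everywhere
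\begin{equation}\label{eq:e}
|\mathbf e(\zeta)|\le C|\zeta|^2/\sqrt n,\qquad|\nabla\mathbf e(\zeta)|\le C|\zeta|/\sqrt n .
\end{equation}
Define the symmetric matrix $\mathsf Q$ by $\kappa(x,y)=\sqrt v\,\tilde t(x)^{\mathsf T}\mathsf Q\,\tilde t(y)$. For $|\zeta|\le\log n$, the first coordinate $e$ of $\mathbf e$ satisfies
\begin{equation}\label{eq:quad}
e(\zeta)=\frac{\zeta^{\mathsf T}\mathsf Q\zeta}{2\sqrt N}+O(|\zeta|^3/n),\qquad\text{where}\quad\|\mathsf Q\|_{\mathrm{HS}}^2=2\sigma^2,\quad\mathsf Q_{11}=b .
\end{equation}
By (\ref{eq:replace}), at a cost of $C\sqrt{M/n}$ in total variation, the cutoff may be applied in every group, and the $d'$ coordinate sequences of $(\zeta_i)_{i\le M}$ may be taken to be independent $\NN(0,\Sigma)$ vectors. Each coordinate of $(\mathbf e(\zeta_i))_i$ is then a stationary $(G-1)$-dependent sequence $y$ with $\ee y_i^2\le C/n$. For any such sequence, Lemma \ref{lem:white}(b) gives
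\begin{equation}\label{eq:modes}
\ee\sum_ly_{Gl+1}^2\le CL/n,\qquad\ee\Lambda_{jk}(y)^2\le CL^2/(nj^2).
\end{equation}

\medskip\noindent\emph{Part (a).}
Condition on the last $d'-d$ coordinate sequences, and apply Lemma \ref{lem:kl} to the first $d$. By (\ref{eq:e}), (\ref{eq:modes}) and Lemma \ref{lem:white}(a), the relative entropy is on average at most $CL^2/n$. Pinsker's inequality concludes the argument.

\medskip\noindent\emph{Part (c).}
Apply the same reasoning to a single sample. The Hellinger bound preceding (\ref{eq:replace}) and Lemma \ref{lem:kl} show that its standardized MLE is within squared Hellinger distance $O(1/n)$ of $\NN(0,\Id_d)$. The $P$ independent MLEs are therefore jointly within $C\sqrt{M/n}$ of a standard normal vector in total variation. It remains to apply the map $A$.

\medskip\noindent\emph{Part (b).}
The case $c=0$ follows from (a), so let $c>0$, put $a:=2c\,\sigma(\theta^*)$ and fix $J$. Write $\zeta_i=(\xi_i,\zeta_i')$ with $\xi_i$ real, and let $e(\xi)=e(\xi,\zeta'):=(e(\xi_i,\zeta_i'))_{i\le M}$. The vector to be studied is $\xi+e(\xi)$. For fixed $\zeta'$, the map $e$ has Lipschitz constant at most $\lambda:=C\log n/\sqrt n$. Define
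\[
\Pi y:=\sum_{j\le J,\,k<G}\Lambda_{jk}(y)\,A\varphi^{jk},\qquad\Pi':=\Id-\Pi .
\]
In the coordinates of Lemma \ref{lem:white}(a), $\Pi$ retains $\Lambda^J$ and sets the others to zero. By Lemma \ref{lem:white}(b), $\|\Pi\|_{\mathrm{op}}\le C_J$ and $\ee|\Pi\xi|^2\le C_J/L^2$.

The map $\Phi(y):=y+\Pi e(\Pi'y)$ has inverse $y\mapsto y-\Pi e(\Pi'y)$. Thus $\Phi^{-1}(\xi+e(\xi))=\xi+\tilde e(\xi)$, where
\[
\tilde e(\xi):=\Pi'e(\xi)+\Pi\big[e(\xi)-e(\Pi'\xi+\Pi'e(\xi))\big].
\]
One has $\|\nabla\tilde e\|_{\mathrm{op}}\le C_J\lambda$, and hence $\|\nabla\tilde e\|^2_{\mathrm{HS}}\le C_JM\lambda^2\to0$. Furthermore,
\[
|\tilde e(\xi)|_\Sigma\le|\Pi'e(\xi)|_\Sigma+C_JL\lambda\,\big(|\Pi\xi|+|e(\xi)|\big).
\]
The last term tends to zero in $L^2$, since $L\lambda=O(\log n)$ and $\ee|e(\xi)|^2\le CM/n$. By (\ref{eq:modes}), the first term has second moment at most $C/J+o(1)$. Lemma \ref{lem:kl}, applied conditionally on $\zeta'$, and Pinsker's inequality give
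\begin{equation}\label{eq:shear}
\limsup_n\ \tv\big(\mathrm{Law}(\xi+e(\xi)),\mathrm{Law}(\Phi(\xi))\big)\le C/\sqrt J .
\end{equation}

It remains to identify the law of $\Phi(\xi)$. One has $\Pi'\Phi(\xi)=\Pi'\xi$ and
\[
\Lambda^J(\Phi(\xi))=\Lambda^J(\xi)+\Lambda^J(e(\Pi'\xi,\zeta')),
\]
where $\Lambda^J(\xi)$ is standard normal and independent of $(\Pi'\xi,\zeta')$. Following a device of Hoeffding \cite{Hoe}, take an independent copy $\zeta''$ of $\zeta'$. The variables $\frac12\zeta_i^{\mathsf T}\mathsf Q\zeta_i$ have covariances $\sigma^2\rho_{ii'}^2$. Their cross-covariances with the variables built from $(\xi,\zeta'')$ are $\frac12b^2\rho_{ii'}^2$, and $b(\theta^{(n)})\to0$. The difference between $e$ and its quadratic part in (\ref{eq:quad}) has $L^2$ norm $O(1/n)$, so its contribution to $\Lambda^J$ is negligible. Lemma \ref{lem:white}(c) and Lemma \ref{lem:factor}, with $V=W=0$, now show that
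\[
\big(\Lambda^J(e(\xi,\zeta')),\ \Lambda^J(e(\xi,\zeta''))\big)
\]
converges in law to a pair of independent $\NN(0,\Omega_a-\Id)$ vectors. Replacing $\xi$ by $\Pi'\xi$ changes this pair by at most $CL\lambda|\Pi\xi|$, which tends to zero in probability.

It follows that, for bounded continuous $\phi$, the mean of $\ee[\phi(\Lambda^J(e(\Pi'\xi,\zeta')))\,|\,\Pi'\xi]$ tends to the corresponding Gaussian integral, while its variance tends to zero. Take for $\phi$ a translate of the standard normal density. Then the conditional density of $\Lambda^J(\Phi(\xi))$, given $\Pi'\xi$, converges in probability at each point to the density of $\NN(0,\Omega_a)$. By Scheff\'e's argument, the expected $L^1$ distance between these densities tends to zero. Hence
\[
\tv\big(\mathrm{Law}(\Phi(\xi)),\NN(0,\Sigma)\big)\longrightarrow\DD_G^J(a).
\]
Combine this with (\ref{eq:shear}) and let $J\to\infty$. \qed

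\subsection{Proofs of Corollaries \ref{cor:exp} and \ref{cor:root}}

For Corollary \ref{cor:exp}, suppose that $\overline\Delta_n\to0$ uniformly on compact sets and that, for some $\varepsilon>0$, $M\ge\varepsilon\sqrt n$ infinitely often. Apply Theorem \ref{thm:lower} with $\lfloor\varepsilon\sqrt n\rfloor$ groups, taking each coordinate in turn as the parameter of interest. Each of the corresponding kernels $\kappa$ must vanish at every $\theta$. By (\ref{eq:kappa}), $\partial_k(\psi^l+\theta_l)=0$ almost everywhere, for all $k$, $l$ and $\theta$. By continuity in $\theta$, a single null set serves for all $\theta$. Since $\Theta$ is connected, $\psi^l_\theta(x)=t_l(x)-\theta_l$ for some function $t$. This means that $\nabla\log f_\theta=I(\theta)(t-\theta)$ and $\ee_\theta t=\theta$. Integration along paths in $\Theta$ exhibits an exponential family with mean parameter $\theta$, contrary to the assumption. The last assertion follows from Theorem \ref{thm:upper}(a).

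For Corollary \ref{cor:root}, rescale the parameter so that $I(\theta)=1$, and put $\mu_3:=\ee_\theta\ell_1^3$. Choose $\tilde t$ so that $\partial^2\log f_\theta=-1+\mu_{11}\tilde t_1+\gamma\tilde t_2$ for a number $\mu_{11}$, the last term being absent when $\gamma=0$. Bartlett's identity gives $\ee_\theta\partial^3\log f_\theta=-3\mu_{11}-\mu_3$. Write $\xi,\xi'$ for the first two coordinates of $\zeta$. Expansion of the log-likelihood to third order yields
\[
-2\log\lambda=\xi^2+N^{-1/2}\big(\gamma\xi^2\xi'-\mu_3\xi^3/3\big)+O(|\zeta|^4/N).
\]
By Taylor's formula at $\hat\theta$, the left-hand side is also $N(\hat\theta-\theta)^2$ times a smooth positive function of $\zeta/\sqrt N$, near the origin. The signed root is therefore $\sqrt N$ times a smooth function of $\zeta/\sqrt N$. After a cutoff, it has the form $\xi+e(\zeta)$, where $e$ obeys (\ref{eq:e}) and has quadratic part $N^{-1/2}(\gamma\xi\xi'/2-\mu_3\xi^2/6)$.

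Sufficiency of $M=o(\sqrt n)$ follows as in Theorem \ref{thm:upper}(a). If instead $L/\sqrt N\to c\in(0,\infty)$, then (\ref{eq:replace}) and Lemmas \ref{lem:white} and \ref{lem:factor} show that $\Lambda_{11}$, evaluated at the vector of signed roots, is asymptotically normal with zero mean and variance
\[
1+\frac{4c^2}{\pi^2}\Big(\frac{\gamma^2}4+\frac{\mu_3^2}{18}\Big)>1 .
\]
Under $\NN(0,\Sigma)$ it is standard normal, so necessity follows by monotonicity in $M$. \qed

\end{document}
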